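# A Short Proof of the Expected Cost Bound for Learning-Assisted Algorithm Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

Online decisions that share a hard budget can be made by letting a trained model price the resources at each step. Yang and Ren (2022) bounded the expected cost of such a method, LAAU. Their proof differentiates the KKT system of each decision and then invokes the Rademacher generalization theorem, whose usual proof requires a ghost sample and Hoeffding's lemma. We give a self-contained proof that needs none of these. It takes about a page, rests on the inequalities of Jensen, AM–GM and Markov, and yields smaller constants than the original statement. We also show, by directly comparing two saddle points, that the Lipschitz constants in the bound are finite.

## 1 Introduction

In online optimization with budget constraints, an agent spends fixed stocks of resources over a short episode without seeing the future. Learning-Assisted Algorithm Unrolling (LAAU), due to Yang and Ren (2022), uses a machine learning (ML) model to predict a Lagrangian multiplier, and then solves a small convex program to obtain the action. Because the model is fitted to $n$ past episodes, one needs to know how it performs on a new one.

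The main theorem of Yang and Ren states that LAAU never exceeds its budgets and that, with probability at least $1-\delta$, its expected cost exceeds that of the best model in its class by at most

$$
\mathcal E+4R_n+2\left(\Gamma_{L,c}\,\omega_c+\Gamma_{L,b}\,\omega_b\right)\sqrt{\frac{\ln(2/\delta)}{n}}. \tag{1}
$$

Here $\mathcal E$ is the training error and $R_n$ is the Rademacher complexity of the total loss. The $\Gamma$'s are Lipschitz constants of that loss, and the $\omega$'s are diameters of the input spaces.

Their proof has two parts. A sensitivity lemma bounds the Lipschitz constants by differentiating the Karush–Kuhn–Tucker (KKT) equations and estimating an inverse Schur complement. The theorem of Bartlett and Mendelson (2002) is then applied twice, followed by a union bound.

**Contribution.** We prove (1) from first principles, with $2R_n$ in place of $4R_n$ and $\ln(1/\delta)$ in place of $\ln(2/\delta)$. The standard device of subtracting the best model's loss removes the union bound. We then make three simplifications. The first two shorten the textbook argument as well as the original one.

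- *No ghost sample.* We apply Jensen's inequality twice to the definition of $R_n$ and arrive at the expected generalization gap. There is no second dataset, no exchange of samples and no splitting of a supremum.
- *No Hoeffding lemma.* One line of Jensen and AM–GM replaces it and gives exactly the coefficient $2$ in the last term of (1).
- *No differentiation of the optimization layer.* We compare two solutions directly, without a matrix inverse or a case analysis of active constraints.

## 2 Related Works

**Rademacher bounds.** The simplest earlier route to (1) that we know is the textbook one (Shalev-Shwartz and Ben-David 2014, Chapter 26), which recent accounts still follow (Bandeira, Singer, and Strohmer 2026). It bounds the mean of a uniform deviation by symmetrization (Vapnik and Chervonenkis 1971; Giné and Zinn 1984). That is, one draws a ghost sample, applies Jensen's inequality, argues that random swaps preserve the joint law, splits the supremum in two, and identifies the halves by the symmetry of the signs. Working with losses relative to the best model is also standard (Boucheron, Bousquet, and Lugosi 2005).

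The closest argument to our replacement, Eqn. (6), is that of Tolstikhin, Zhivotovskiy, and Blanchard (2015). They apply Jensen's inequality over random subsets of a training set and a test set to bound a transductive gap by a permutational complexity. Eqn. (6) uses one sample and reaches the usual Rademacher complexity directly. The inequality it proves is classical. We have not seen this derivation elsewhere, although an argument so short may have been noticed before.

**Concentration.** The textbook tail bound is McDiarmid's (1989) inequality, proved by revealing one sample at a time and applying the lemma of Hoeffding (1963) at each step. We keep this martingale scheme, which goes back to Azuma (1967) and Yurinskii (1974), and change only the one-step estimate. Our estimate is a form of Kantorovich's inequality. Talagrand (1995, Lemma 2.1.2) used the same inequality for concentration in product spaces, proving it by an extreme-point argument.

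**Sensitivity of convex programs.** Lipschitz dependence of a solution on its data is classical when the active gradients are independent (Hager 1979; Robinson 1980). So is the idea of adding the optimality inequalities of two programs. Subotić, Hauswirth, and Dörfler (2020) obtain explicit constants through the implicit function theorem, with a separate treatment of weakly active constraints. We express independence as one inequality involving the slack vector, which treats all constraints alike.

## 3 Problem Formulation

An episode is a pair $z=(\boldsymbol c,\boldsymbol B)\in\mathbb C\times\mathbb B$ drawn from a distribution $\mathcal P$. The budget vector $\boldsymbol B\in\mathbb R_+^M$ is known at the start, and the contexts $\boldsymbol c=(c_1,\dots,c_N)$ arrive one at a time. The contexts may be arbitrarily dependent. An action $x_t\in\mathbb R^d$ costs $l(x_t,c_t)$ and consumes $\boldsymbol g(x_t,c_t)\in\mathbb R_+^M$. The agent aims to solve

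$$
\min_{x_1,\dots,x_N}\ \sum_{t=1}^N l(x_t,c_t)\qquad\text{s.t.}\qquad\sum_{t=1}^N\boldsymbol g(x_t,c_t)\le\boldsymbol B. \tag{2}
$$

## 4 Learning-Assisted Algorithm Unrolling

**Inference.** Let $f_\theta$, $\theta\in\Theta$, be the ML model, and put $\boldsymbol b_1=\boldsymbol B$. At step $t$, LAAU sets $\lambda_t=f_\theta(\boldsymbol b_t,c_t,\frac{N-t}{N})$, except that $\lambda_N=0$. It then evaluates the *optimization layer* and updates the budget:

$$
x_t=\arg\min_x\left\{l(x,c_t)+\lambda_t^\top\boldsymbol g(x,c_t)\ :\ \boldsymbol g(x,c_t)\le\boldsymbol b_t\right\},\qquad \boldsymbol b_{t+1}=\boldsymbol b_t-\boldsymbol g(x_t,c_t). \tag{3}
$$

As in the original paper, the algorithm presupposes that this minimizer is defined. We write $L_\theta(z)=\sum_t l(x_t,c_t)$ for the total loss and $\bar L(\theta)=\mathrm E[L_\theta(z)]$ for its mean.

**Offline training.** The dataset $S=(z_1,\dots,z_n)$ consists of independent episodes drawn from $\mathcal P$. The empirical loss is $L(\theta,S)=\frac1n\sum_iL_\theta(z_i)$. Training may return any $\hat\theta\in\Theta$.

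## 5 Performance Analysis

We first fix the quantities in (1), all of which are those of Yang and Ren.

**Definition 1.** Let $\theta^*$ minimize $\bar L$ and let $\hat\theta^*$ minimize $L(\cdot,S)$ over $\Theta$. The training error and the Rademacher complexity are

$$
\mathcal E(\hat\theta,S)=L(\hat\theta,S)-L(\hat\theta^*,S),\qquad R_n=\frac1n\,\mathrm E\sup_{\theta\in\Theta}\sum_{i=1}^n\nu_iL_\theta(z_i),
$$

where the $\nu_i$ are uniform signs, independent of each other and of $S$. Let $\omega_c,\omega_b$ be the diameters of $\mathbb C,\mathbb B$. Let $\Gamma_{L,c},\Gamma_{L,b}$ be Lipschitz constants of $L_\theta$ in $\boldsymbol c$ and in $\boldsymbol B$, valid for all $\theta$. Put $D=\Gamma_{L,c}\,\omega_c+\Gamma_{L,b}\,\omega_b$.

**Theorem 5.1.** *LAAU meets the constraints in (2) in every episode. For each $\delta\in(0,1)$, with probability at least $1-\delta$, every $\hat\theta\in\Theta$ satisfies*

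$$
\bar L(\hat\theta)-\bar L(\theta^*)\le\mathcal E(\hat\theta,S)+2R_n+2D\sqrt{\frac{\ln(1/\delta)}{n}}. \tag{4}
$$

*Moreover $R_n\ge0$, so the right-hand side is at most (1).*

The proof, in Appendix A.1, uses no other result of this paper. Yang and Ren also argue that the Lipschitz constants are finite, and the next proposition replaces that part of their work.

Call $u=(c,\lambda,\boldsymbol b)$ *reachable* if it is the input of (3) for some weight, episode and step. Let $x$ be the corresponding action and $\boldsymbol s=\boldsymbol b-\boldsymbol g(x,c)$ its slack. Write $J=\nabla_x\boldsymbol g\in\mathbb R^{M\times d}$, and let $\odot$ denote the entrywise product.

**Proposition 5.2 (Finite Lipschitz constants).** *Let $\mathbb X$ be a convex set containing all the actions. Suppose that the following hold, with constants independent of $\theta$ and of the reachable input.*

- **(A1)** *The model $f_\theta$ is Lipschitz in $(\boldsymbol b,c)$. For $x\in\mathbb X$ and all contexts $c$, the maps $l$, $\boldsymbol g$, $\nabla_xl$ and $J$ are Lipschitz in $(x,c)$, and $J$ is bounded.*
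- **(A2)** *The action has a KKT multiplier $\mu$, both $\lambda$ and $\mu$ are bounded, and $l(\cdot,c)+(\lambda+\mu)^\top\boldsymbol g(\cdot,c)$ is $\rho$-strongly convex on $\mathbb X$, with $\rho>0$.*
- **(A3)** *For all $w\in\mathbb R^M$, $\ \|w\|\le\kappa\left(\|J(x,c)^\top w\|+\|\boldsymbol s\odot w\|\right)$.*

*Then $\Gamma_{L,c}$ and $\Gamma_{L,b}$ can be taken finite.*

**Remark 1.** At a single input, (A3) holds for some $\kappa$ exactly when the gradients of the active constraints are linearly independent. Indeed, its right-hand side vanishes exactly when $w$ is supported on those constraints and $J^\top w=0$. Appendix A.3 checks that (A1)–(A3) follow from the bounds used in the original sensitivity proof. Unlike that proof, ours needs neither strict complementarity nor a lower bound on the nonzero slacks. We do not track explicit values of the $\Gamma$'s, since (4) holds for the smallest valid ones.

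**Remark 2.** The smaller constants in (4) come from subtracting $L_{\theta^*}$, and the classical tools give them too. Using Hoeffding's lemma in place of Eqn. (7) would further lower $2D$ to $\sqrt2D$. What we claim is the simpler proof.

## 6 Conclusion

The expected cost bound for LAAU follows from two applications of Jensen's inequality to the Rademacher complexity and an elementary exponential moment estimate. The Lipschitz continuity of the unrolled pipeline follows from the saddle-point inequalities of its optimization layer. The KKT gradients, which are used to train LAAU, are therefore not needed to prove this guarantee.

# Appendix

## A Proofs of Results in Section 5

### A.1 Proof of Theorem 5.1

*Proof.* The constraint in (3) at step $N$ gives $\boldsymbol B-\sum_t\boldsymbol g(x_t,c_t)=\boldsymbol b_N-\boldsymbol g(x_N,c_N)\ge0$, which is feasibility.

For (4) we may assume $D<\infty$. Put

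$$
q_\theta=L_\theta-L_{\theta^*},\qquad \bar q_\theta=\bar L(\theta)-\bar L(\theta^*),\qquad \Phi(S)=\sup_\theta\sum_{i=1}^n\big(\bar q_\theta-q_\theta(z_i)\big).
$$

All suprema below are nonnegative because $q_{\theta^*}=0$, and they are measurable because the $q_\theta$ are continuous. Since $L(\hat\theta^*,S)\le L(\theta^*,S)$, we have $\frac1n\sum_iq_{\hat\theta}(z_i)\le\mathcal E(\hat\theta,S)$. Hence, for every $\hat\theta$,

$$
\bar q_{\hat\theta}\le\mathcal E(\hat\theta,S)+\Phi(S)/n. \tag{5}
$$

**The mean of $\Phi$.** The sum $\sum_i\nu_iL_{\theta^*}(z_i)$ has mean zero and does not involve $\theta$, so we may replace $L_\theta$ by $q_\theta$ in $R_n$. With $I=\{i:\nu_i=-1\}$,

$$
\begin{aligned}
nR_n&=\mathrm E\sup_\theta\Big[\sum_{i\notin I}q_\theta(z_i)-\sum_{i\in I}q_\theta(z_i)\Big]\\
&\ge\mathrm E\sup_\theta\Big[\sum_{i\notin I}\bar q_\theta-\sum_{i\in I}q_\theta(z_i)\Big]\\
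&\ge\mathrm E\sup_\theta\Big[\frac12\sum_{i=1}^n\bar q_\theta-\frac12\sum_{i=1}^nq_\theta(z_i)\Big]=\frac12\,\mathrm E\Phi .
\end{aligned} \tag{6}
$$

Each inequality moves an average inside the supremum. The first fixes $I$ and $(z_i)_{i\in I}$ and averages over the other episodes. The second fixes $S$ and averages over $I$, which contains each index with probability $1/2$. Thus $0\le\mathrm E\Phi\le2nR_n$.

**The tail of $\Phi$.** Changing first $\boldsymbol c$ and then $\boldsymbol B$ shows that $|L_\theta(z)-L_\theta(z')|\le D$, so $|q_\theta(z)-q_\theta(z')|\le2D$. Consequently $\Phi\le2nD$, and replacing one episode changes $\Phi$ by at most $2D$. If $D=0$, then (5) already proves (4), so assume $D>0$.

For a random variable $X$ with $|X|\le a$, Jensen's inequality, AM–GM and $\cosh a\le e^{a^2/2}$ give, in turn,

$$
\mathrm Ee^{X-\mathrm EX}\le\mathrm Ee^{X}\cdot\mathrm Ee^{-X}\le(\mathrm E\cosh X)^2\le e^{a^2}. \tag{7}
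$$

Adding a constant to $X$ does not change the left-hand side. The bound $e^{a^2}$ therefore holds whenever $X$ lies in an interval of length $2a$.

Let $\Phi_k$ be the average of $\Phi$ over $z_{k+1},\dots,z_n$, so that $\Phi_0=\mathrm E\Phi$ and $\Phi_n=\Phi$. With $z_1,\dots,z_{k-1}$ fixed, $\Phi_k$ has mean $\Phi_{k-1}$ and lies in an interval of length $2D$. For $\eta>0$, (7) then gives $\mathrm Ee^{\eta\Phi_k}\le e^{\eta^2D^2}\,\mathrm Ee^{\eta\Phi_{k-1}}$. By Markov's inequality and $n$ applications of this bound,

$$
\Pr\left[\Phi>\mathrm E\Phi+2n\eta D^2\right]\le e^{-2n\eta^2D^2}\,\mathrm Ee^{\eta(\Phi-\mathrm E\Phi)}\le e^{-n\eta^2D^2}.
$$

Take $\eta=D^{-1}\sqrt{\ln(1/\delta)/n}$. Then, with probability at least $1-\delta$,

$$
\Phi/n\le2R_n+2D\sqrt{\ln(1/\delta)/n}.
$$

Substituting into (5) proves (4). $\square$

### A.2 Proof of Proposition 5.2

We write $\alpha\lesssim\beta$ if $\alpha\le K\beta$, where $K$ depends only on $N$, the dimensions and the constants in (A1)–(A3).

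**Lemma A.1.** *The actions $x,x'$ at reachable inputs $u,u'$ satisfy $\|x-x'\|\lesssim\|u-u'\|$.*

*Proof.* Put $r=\|x-x'\|$ and $\varepsilon=\|u-u'\|$. Primes mark quantities belonging to $u'$. The Lagrangian of (3) at $u$ is

$$
\Lambda(y,w)=l(y,c)+(\lambda+w)^\top\boldsymbol g(y,c)-w^\top\boldsymbol b,
$$

with partial gradients $\nabla_y\Lambda=\nabla_xl(y,c)+J(y,c)^\top(\lambda+w)$ and $\nabla_w\Lambda=\boldsymbol g(y,c)-\boldsymbol b$. Let $\mathbb W$ be a ball containing all the KKT multipliers. By (A1) and (A2),

$$
\|\nabla\Lambda(y,w)-\nabla\Lambda'(y',w)\|\lesssim\|y-y'\|+\varepsilon\qquad(y,y'\in\mathbb X,\ w\in\mathbb W). \tag{8}
$$

The KKT conditions are $\nabla_y\Lambda(x,\mu)=0$, $\ \boldsymbol s\odot\mu=0$ and $\boldsymbol s,\mu\ge0$. Together with their primed versions, they give

$$
J(x,c)^\top(\mu-\mu')=\nabla_y\Lambda'(x',\mu')-\nabla_y\Lambda(x,\mu'),\qquad \boldsymbol s\odot(\mu-\mu')=(\boldsymbol s'-\boldsymbol s)\odot\mu'.
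$$

Both right-hand sides have norm $\lesssim r+\varepsilon$, by (8) and the bound on $\mu'$. So (A3) yields $\|\mu-\mu'\|\lesssim r+\varepsilon$.

Strong convexity gives $\Lambda(x',\mu)\ge\Lambda(x,\mu)+\frac\rho2r^2$. Also $\Lambda(x,\mu)-\Lambda(x,\mu')=\boldsymbol s^\top\mu'\ge0$. Combining these, and then exchanging the roles of $u$ and $u'$, we get

$$
\tfrac\rho2r^2\le\Lambda(x',\mu)-\Lambda(x,\mu'),\qquad \tfrac\rho2r^2\le\Lambda'(x,\mu')-\Lambda'(x',\mu).
$$

By (8) with $y=y'$, the gradient of $\Lambda-\Lambda'$ has norm $\lesssim\varepsilon$ on the convex set $\mathbb X\times\mathbb W$. Adding the two inequalities therefore gives

$$
\rho r^2\le(\Lambda-\Lambda')(x',\mu)-(\Lambda-\Lambda')(x,\mu')\lesssim\varepsilon\,(r+\|\mu-\mu'\|)\lesssim\varepsilon\,(r+\varepsilon).
$$

Either $r\le\varepsilon$, or this shows $r^2\lesssim\varepsilon r$. In both cases $r\lesssim\varepsilon$. $\square$

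*Proof of Proposition 5.2.* Run the same $\theta$ on episodes $z$ and $z'$, and put $\Delta=\|\boldsymbol c-\boldsymbol c'\|+\|\boldsymbol B-\boldsymbol B'\|$. Suppose $\|\boldsymbol b_t-\boldsymbol b_t'\|\lesssim\Delta$, as is true for $t=1$. Then (A1) gives $\|\lambda_t-\lambda'_t\|\lesssim\Delta$, Lemma A.1 gives $\|x_t-x_t'\|\lesssim\Delta$, and (A1) gives $\|\boldsymbol b_{t+1}-\boldsymbol b'_{t+1}\|\lesssim\Delta$. These bounds thus hold at all $N$ steps. Since $l$ is Lipschitz, $|L_\theta(z)-L_\theta(z')|\lesssim\Delta$. $\square$

### A.3 Comparison with the Original Conditions

The sensitivity proof of Yang and Ren uses a Lipschitz model, bounds on the first and second derivatives of $l$ and $\boldsymbol g$, bounds on $\lambda$ and $\mu$, and a modulus of strong convexity. These supply (A1) and (A2).

Let $\mathcal A$ and $\mathcal I$ index the active and inactive constraints, and let $H\succeq\rho\,\mathrm{Id}$ be the Hessian of the Lagrangian in the action. Their estimates also divide by two further quantities, and so require positive lower bounds on them:

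- the smallest inactive slack, bounded below by $\gamma$;
- the least singular value of $\mathrm{diag}(\mu_{\mathcal A})J_{\mathcal A}H^{-1}J_{\mathcal A}^\top$, bounded below by $\sigma$.

For every $w\in\mathbb R^M$, these bounds give $\gamma\|w_{\mathcal I}\|\le\|\boldsymbol s\odot w\|$ and

$$
\sigma\|w_{\mathcal A}\|\le\frac{\|\mu\|\,\|J\|}{\rho}\,\|J_{\mathcal A}^\top w_{\mathcal A}\|\le\frac{\|\mu\|\,\|J\|}{\rho}\left(\|J^\top w\|+\|J\|\,\|w_{\mathcal I}\|\right).
$$

Together the two inequalities imply (A3).
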